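# Exponential fluctuations of a splitting algorithm for accretive operators without the range condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity forward-backward algorithm when the backward operator is accretive, a zero exists, and the iterates are merely assumed to be defined. In $L_p$, $1<p<\infty$, strong convergence still holds under the usual restrictions on the parameters. Bounded resolvent paths have at most $e^{M/\varepsilon}$ fluctuations of size $\varepsilon$. The same bound holds for the error-free iteration with a constant step and weights $(n+2)^{-\theta}$, $0<\theta<1$. For every $p\ne2$, maximal accretive operators in $L_p[0,1]$ attain $e^{c/\varepsilon}$. In a uniformly convex, 2-uniformly smooth renorming of $\ell_2$, convergence fails. The upper bounds cover $m$-accretive operators, but the lower bound is not proved for that subclass.

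## 1 Introduction

Variational inequalities, equilibrium problems and convex programs can often be written as an inclusion $0\in(A+B)x$. The forward-backward method [2, 3] treats it by evaluating $A$ and the resolvent $J_r=(I+rB)^{-1}$. Qin, Cho and Wang [1] combined this method with a viscosity term [4] and two error terms:
$$x_{n+1}=\alpha_nf(x_n)+\beta_nJ_{r_n}(x_n-r_nAx_n+e_n)+\gamma_nf_n.\tag{1.1}$$
They proved strong convergence in $q$-uniformly smooth spaces, in particular in $L_p$, when $B$ is $m$-accretive and $\overline{D(B)}$ is convex. These hypotheses make the iterates exist, and they also give access to Reich's theorem on resolvent paths [5]. In a Hilbert space, existence of the iterates is enough, because every accretive operator has an $m$-accretive extension [6]. Such extensions may fail to exist in Banach spaces [7]. We ask what remains of the theorem when only the existence of the iterates is known.

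In $L_p$, convergence remains true (Theorem 3.4). For $p\neq2$, the worst number of $\varepsilon$-fluctuations is $\exp(\Theta(1/\varepsilon))$, both for resolvent paths and for the error-free iteration with a constant step and $\alpha_n=(n+2)^{-\theta}$, $0<\theta<1$ (Theorems 3.1 and 3.2). In general 2-uniformly smooth spaces, convergence is false (Theorem 3.5).

For a constant anchor in Hilbert space, convergence of bounded resolvent paths without maximality goes back to Crandall and Pazy [8], and the number of fluctuations is $O(\varepsilon^{-2})$; compare [9]. Schu [10] treated star-shaped domains using a weakly continuous duality map, which $L_p[0,1]$ lacks for $p\neq2$. Avigad and Rute [11] bounded the fluctuations of linear ergodic averages in uniformly convex spaces. The closest nonlinear results are the metastability rates of Kohlenbach and Sipoş [12] and Sipoş [13], and the transfer to viscosity methods by Kohlenbach and Pinto [14]. These require convexity or range conditions, and they do not bound the number of fluctuations.

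Section 2 collects notation and lemmas. Section 3 contains the lower bound, the matching upper bound, and the convergence and divergence theorems. Section 4 applies them to star-shaped sets and to metastability.

## 2 Preliminaries

Let $E$ be a real smooth Banach space. For $x\ne0$, let $j(x)$ be the norm-one functional with $\langle x,j(x)\rangle=\|x\|$. Put $j(0)=0$ and $\mathfrak J_p(x)=\|x\|^{p-1}j(x)$. In $L_p$, the map $\mathfrak J_p$ acts pointwise by $\phi(t)=|t|^{p-1}\operatorname{sgn}t$ and is uniformly continuous on bounded sets. Throughout, $1<p<\infty$.

An operator $B\subset E\times E$ is *accretive* if $\langle b-b',j(y-y')\rangle\ge0$ whenever $b\in By$ and $b'\in By'$. Its resolvent $J_r$ is then single-valued and nonexpansive on $R(I+rB)$. It is *$m$-accretive* if these ranges equal $E$, and *maximal accretive* if it has no proper accretive extension.

A map $A$ is *$\alpha$-inverse strongly accretive* if $\langle Ax-Ay,\mathfrak J_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q$. A $q$-uniformly smooth space satisfies
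$$\|x+y\|^q\le\|x\|^q+q\langle y,\mathfrak J_q(x)\rangle+K_q\|y\|^q$$
for some constant $K_q$ [15]. Hence $I-rA$ is nonexpansive for $0<r\le\bar r:=(q\alpha/K_q)^{1/(q-1)}$. In $L_p$ one may take $q=\min\{p,2\}$.

We use the following assumption.

**(S)** $C\subset L_p$ is an arbitrary set, $B$ is accretive with $D(B)\subset C$, $A:C\to L_p$ is $\alpha$-inverse strongly accretive, $f:C\to L_p$ is a $\kappa$-contraction, and $0\in(A+B)z$ for some $z$.

An *orbit* is a sequence in $C$ for which every step of (1.1) is defined and holds. We write $\mu=1-\kappa$ and $F=I-f$, so that
$$\langle Fx-Fy,\mathfrak J_p(x-y)\rangle\ge\mu\|x-y\|^p.\tag{2.1}$$

For a family $\{x_t\}$ indexed by real numbers, the *number of $\varepsilon$-fluctuations* $N_\varepsilon\{x_t\}$ is the supremum of all $N$ for which there are $t_0<\dots<t_N$ with $\|x_{t_k}-x_{t_{k-1}}\|\ge\varepsilon$ for $1\le k\le N$. We shall also use
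$$S_m:=\sum_{1\le k<l\le m}\frac1{l-k}=m\sum_{i=2}^m\frac1i\ge\frac m2\log m.$$
Finally, $\chi$ is a fixed smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

**Lemma 2.1** [16] *Let $a_n,c_n\ge0$ and $t_n\in(0,1)$ satisfy $a_{n+1}\le(1-t_n)a_n+c_n$, $\sum t_n=\infty$ and $\sum c_n<\infty$. Then $a_n\to0$.*

**Lemma 2.2** [17] *Let $1<s<\infty$ and $1/s+1/s'=1$. There is a constant $h_s$ such that all finite complex sequences satisfy*
$$\Big|\sum_{k\ne l}\frac{u_kv_l}{l-k}\Big|\le h_s\|u\|_{\ell_{s'}}\|v\|_{\ell_s}.$$

The next lemma is a nonlinear form of this inequality. It quantifies the interchange of limits in $L_p$ known from Krivine and Maurey [18]. The factorization in its proof follows a device used by Potapov and Sukochev [19]. Comparing the Hilbert matrix with $S_m$, as we do afterwards, is the classical argument for triangular truncation [20].

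**Lemma 2.3** *There is a constant $c_p$ with the following property. If $x_1,\dots,x_m\in L_p$ lie in a ball of radius $R$ and $g_1,\dots,g_m\in L_p$ have norms at most $D$, then*
$$\Big|\sum_{k<l}\frac{\langle g_k+g_l,\mathfrak J_p(x_l-x_k)\rangle}{l-k}\Big|\le c_pDR^{p-1}m.$$

*Proof* By translation and scaling, assume that $\|x_k\|,\|g_k\|\le1$. Since $\phi$ is odd, the sum equals
$$\sum_{k\ne l}\frac1{l-k}\int g_k\,\phi(x_l-x_k).$$
Write $\phi(t-s)=\phi(t)-\phi(s)+\rho(s,t)$. Because $|\int g_k\phi(x_k)|\le1$, Lemma 2.2 bounds the contribution of $-\phi(s)$ by $h_2m$.

We now factorize $\rho$, which vanishes when $st=0$. Fix $0<a<\min\{1,(p-1)/2\}$ and put $b=p-1-a$. For signs $\sigma,\sigma'$, define
$$H(u)=\frac{\rho(\sigma,\sigma'e^u)}{e^{au}+e^{bu}}.$$
If $s,t$ have signs $\sigma,\sigma'$, homogeneity gives
$$\rho(s,t)=\big(|s|^b|t|^a+|s|^a|t|^b\big)H(\log|t|-\log|s|).\tag{2.2}$$

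The numerator of $H$ and its derivative are $O(e^u+e^{(p-1)u})$ as $u\to-\infty$, and $O(1+e^{(p-2)u})$ as $u\to\infty$. Since $a<\min\{1,p-1\}$ and $b>\max\{0,p-2\}$, both $H$ and $H'$ decay exponentially. Moreover, $H$ is locally absolutely continuous and smooth away from $0$, and $H'(u)=O(1+|u|^{p-2})$ near $0$. Thus $H,H'\in L_1\cap L_\nu$ for some $\nu\in(1,2]$. The Hausdorff–Young inequality gives $(1+|\omega|)\widehat H\in L_{\nu'}$, so $\widehat H\in L_1$ by Hölder's inequality.

Apply Fourier inversion in (2.2) for each of the four pairs of signs. This represents $\rho(s,t)$ as an integral, against a finite complex measure depending only on $p$, of products $U(s)V(t)$ with
$$|U(s)|\le|s|^{p-1-c},\qquad|V(t)|\le|t|^c,\qquad c\in\{a,b\}.$$
The term $\phi(t)$ is also such a product, with $U=1$ and $c=p-1$. For each product, Lemma 2.2 with exponent $p/c$ and Hölder's inequality give the pointwise bound
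$$\Big|\sum_{k\ne l}\frac{g_kU(x_k)V(x_l)}{l-k}\Big|\le h_{p/c}\Big(\sum_k|g_k|^p\Big)^{1/p}\Big(\sum_k|x_k|^p\Big)^{(p-1)/p}.$$
The integral of the right-hand side is at most $h_{p/c}m$. This proves the lemma. $\square$

**Lemma 2.4** *Let $\lambda,\varepsilon>0$ and $x_k,g_k\in L_p$, $1\le k\le N$. Assume that $\|g_k\|\le D$, that $\|x_{k+1}-x_k\|\ge\varepsilon$ for $k<N$, and that*
$$\langle g_k+g_l,\mathfrak J_p(x_l-x_k)\rangle\ge\lambda\Big(\|x_l-x_k\|^p-\tfrac14(\varepsilon/2)^p\Big),\qquad k<l.\tag{2.3}$$
*Then $\log N\le M_pD/(\lambda\varepsilon)$, where $M_p=8\cdot4^pc_p$.*

*Proof* Let $n(R)$ be the largest cardinality of an interval of indices whose points all lie at distance less than $R$ from its first point. Then $n(\varepsilon)=1$, and $n(R)=N$ for large $R$.

Take such an interval with $R\ge2\varepsilon$. Divide it into blocks, opening a new block as soon as a point is at distance at least $R/2$ from the first point of the current block. Each block has at most $n(R/2)$ elements. The first points $\xi_1,\dots,\xi_m$ of the blocks lie in a ball of radius $R$, and consecutive ones are at least $R/2$ apart.

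For fixed $k$, the inequality $\|\xi_l-\xi_k\|\ge R/4$ holds for $l=k+1$ and for at least one index in each available pair $\{k+2i,k+2i+1\}$. Therefore
$$\sum_{k<l}\frac{\|\xi_l-\xi_k\|^p}{l-k}\ge\tfrac12(R/4)^pS_m.$$
Since $\varepsilon/2\le R/4$, Lemma 2.3 and (2.3) yield
$$\tfrac\lambda4(R/4)^pS_m\le c_pDR^{p-1}m.$$
Hence $\log m\le M_pD/(\lambda R)$, and
$$\log n(R)\le\log n(R/2)+\frac{M_pD}{\lambda R}.$$
Summing over $R=2\varepsilon,4\varepsilon,\dots$ completes the proof. $\square$

Our examples are built from curves by the following lemma.

**Lemma 2.5** *Let $E$ be smooth, $z\in E$ and $c>0$. Let $\Gamma:\mathbb R\to E$ be of class $C^2$, with $\Gamma,\Gamma',\Gamma''$ bounded. Assume that, for all $s$,*
$$\langle\Gamma(s),j(v-\Gamma(s))\rangle\ge c\quad\text{whenever }v\in\Gamma([s,\infty))\cup\{z\},\ v\ne\Gamma(s).\tag{2.4}$$
*Fix $r>0$ and $0<\theta\le1$. For all sufficiently small $\eta>0$, the following hold.*

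1. *There is a maximal accretive $B$ with $0\in Bz$ such that $J_t0=\Gamma(\eta\log t)$ for all $t>0$.*
2. *There is a maximal accretive $B$ with $0\in Bz$ such that the process*
$$x_0=0,\qquad x_{n+1}=\big(1-(n+2)^{-\theta}\big)J_rx_n\tag{2.5}$$
*is well defined, and $x_n=(1-(n+1)^{-\theta})\Gamma(\eta\log(n+1))$.*

*Proof* It suffices to construct accretive operators. Indeed, Zorn's lemma supplies maximal accretive extensions, and these preserve all resolvent values already defined. Let $L>0$ be at least $\sup\|\Gamma'\|+\sup\|\Gamma''\|$, take $\eta\le\min\{1,c\theta/(3L)\}$, and put $Y(t)=\Gamma(\eta\log t)$. Then $\|Y'(t)\|\le L\eta/t$ and $\|Y''(t)\|\le L\eta/t^2$.

(1) Let $B$ consist of $(z,0)$ and all pairs $(Y(t),-Y(t)/t)$. If $s<t$ and $w=Y(t)-Y(s)\ne0$, then
$$\Big\langle\frac{Y(s)}s-\frac{Y(t)}t,j(w)\Big\rangle\ge\frac1t\Big(c\Big(\frac ts-1\Big)-L\eta\log\frac ts\Big)\ge0.$$
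The inequalities involving $(z,0)$ follow from (2.4). Thus $B$ is accretive and $0\in Y(t)+tBY(t)$.

(2) Define $x_n$ by the stated formula, and put $y_n=Y(n+2)$ and $b_n=y_n-x_n$. With $t=n+1$,
$$b_n=t^{-\theta}y_n+\zeta(t),\qquad\zeta(t)=(1-t^{-\theta})\big(Y(t+1)-Y(t)\big).$$
We have $\|\zeta'(t)\|\le2L\eta\,t^{-1-\theta}$ for $t\ge1$, and $\zeta(t)\to0$.

For $n<m$, let $\Delta=(n+1)^{-\theta}-(m+1)^{-\theta}$. The inequality $\theta\log u\le u^\theta-1$ gives $(m+1)^{-\theta}\|y_m-y_n\|\le L\eta\Delta/\theta$. Consequently,
$$\|b_n-b_m-\Delta y_n\|\le3L\eta\Delta/\theta\le c\Delta.\tag{2.6}$$
By (2.4), $\langle b_n-b_m,j(y_m-y_n)\rangle\ge0$. Letting $m\to\infty$ in (2.6) and using (2.4) with $v=z$, we also obtain $\langle b_n,j(z-y_n)\rangle\ge0$.

Hence $(z,0)$ and the pairs $(y_n,-b_n/r)$ form an accretive operator. It satisfies $J_rx_n=y_n$, which gives (2.5). $\square$

## 3 Main results

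The process (2.5) is the error-free case of (1.1) with $A=0$ and $f=0$. Its parameters satisfy the restrictions of [1, Corollary 3.3].

**Theorem 3.1** *Let $1<p<\infty$ and $p\ne2$. There are $c,\varepsilon_0>0$, depending only on $p$, such that the following hold in $L_p[0,1]$ for $0<\varepsilon<\varepsilon_0$.*

1. *There is a maximal accretive operator with a zero in the unit ball such that $J_t0$ exists for all $t>0$ and $N_\varepsilon\{J_t0\}\ge e^{c/\varepsilon}$.*
2. *For every $r>0$ and $0<\theta\le1$, there is a maximal accretive operator with a zero in the unit ball such that (2.5) is well defined and $N_\varepsilon\{x_n\}\ge e^{c/\varepsilon}$.*

*Proof* First, we find a periodic function whose increments are skewed. Put
$$m(a)=\frac1{2\pi}\int_0^{2\pi}\phi(\cos u+a\cos2u)\,du.$$
This function is continuous, and the substitution $u\mapsto u+\pi$ shows that it is odd. Differentiation at $0$, followed by integration by parts, gives
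$$m'(0)=\frac{p-1}{2\pi}\int_0^{2\pi}|\cos u|^{p-2}\cos2u\,du=\frac{p-2}{2\pi}\int_0^{2\pi}|\cos u|^p\,du\ne0.$$
For $p<2$, the differentiation is justified by dominated convergence, since $|\phi(x+y)-\phi(x)|$ is at most a constant times $|x|^{p-2}|y|$.

Choose $a$ with $0<|a|\le1$ such that $m(a\tau)>0$ for $0<\tau\le1$. Set
$$g(u)=\tfrac12\sin u+\tfrac a4\sin2u.$$
Then $|g|\le1$ and
$$g(u+h)-g(u-h)=\sin h\,(\cos u+a\cos h\cos2u).\tag{3.1}$$
The mean over $u$ of $\phi$ applied to (3.1) is
$$\psi(h)=\phi(\sin h)\,m(a\cos h).$$
The function $\psi$ is odd, $\pi$-periodic and positive on $(0,\pi/2)$. Hence $\Psi(h)=\int_0^h\psi$ is nonnegative for all $h\ge0$. Also $\psi(h)\ge c_1h^{p-1}$ on $[0,1]$ for some $c_1>0$.

Next, we superpose many frequencies. Let $N\ge2$ be an integer, $W=N^2-1$ and $\Lambda=2\log N$. Give $\Omega=[0,2\pi)\times[0,W]$ the probability measure
$$\frac{du}{2\pi}\otimes\frac{d\omega}{\Lambda(1+\omega)}.$$
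The space $L_p(\Omega)$ is isometric to $L_p[0,1]$. Define a smooth curve in it by
$$\xi(t)(u,\omega)=g(u+2\omega t),\qquad0\le t\le1.$$
Let $s<t$, $h=t-s$ and $w=\xi(t)-\xi(s)$. By (3.1),
$$\|w\|\le2\min\{1,hW\},\qquad\Lambda\langle\mathbf 1,\mathfrak J_p(w)\rangle=\int_0^W\frac{\psi(h\omega)}{1+\omega}\,d\omega.$$
If $hW\le1$, the integrand is nonnegative, and the interval $[W/2,W]$ contributes at least $\frac{c_1}4(hW/2)^{p-1}$. If $hW>1$, integration by parts shows that the integral equals
$$\frac{\Psi(hW)}{h+hW}+\int_0^{hW}\frac{\Psi(\tau)}{(h+\tau)^2}\,d\tau\ge\frac14\int_0^1\Psi>0.$$
In both cases, with $c_2>0$ depending only on $p$,
$$\langle\mathbf 1,j(\xi(t)-\xi(s))\rangle\ge c_2/\Lambda,\qquad0\le s<t\le1.\tag{3.2}$$

Now let $h=1/N$. Testing against $\cos u$ shows that the mean of $|\cos u+b\cos2u|$ is at least $1/2$ for every $b$. Thus, for large $N$,
$$\|w\|_p\ge\|w\|_1\ge\frac1{2\Lambda}\int_0^W\frac{|\sin h\omega|}{1+\omega}\,d\omega\ge\frac1{4\log N}\int_0^{N-1}\frac{|\sin\tau|}{1+\tau}\,d\tau\ge\frac18.\tag{3.3}$$
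Here we used that the last integral is asymptotic to $(2/\pi)\log N$.

Finally, put $\delta=c_2/(2\Lambda)$, which is at most $1$ for large $N$, and define
$$\Gamma(s)=\tfrac12\big(\mathbf 1+\delta\,\xi(\chi(s-1))\big),\qquad z=\Gamma(2).$$
Then $\|z\|\le1$. Since $\|\xi\|\le1$, (3.2) gives (2.4) with the constant $\frac12(c_2/\Lambda-\delta)=\delta/2$.

Choose $1\le s_0<\dots<s_N\le2$ with $\chi(s_k-1)=k/N$. By (3.3), consecutive points $\Gamma(s_k)$ are at least $\delta/16$ apart. The path in Lemma 2.5(1) visits these points in order. For the sequence in Lemma 2.5(2), put $n_k+1=\lceil e^{s_k/\eta}\rceil$. Then $x_{n_k}\to\Gamma(s_k)$ as $\eta\to0$.

For small $\eta$, both families therefore have at least $N$ fluctuations of size $\delta/32=c_2/(128\log N)$. Taking $N=\lfloor\exp(c_2/(128\varepsilon))\rfloor$ proves the theorem with $c=c_2/256$. $\square$

**Theorem 3.2** *Let $1<p<\infty$.*

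1. *Let $B$ be accretive in $L_p$, and let $f:D(B)\to L_p$ be a $\kappa$-contraction. Assume that $z_t=J_tf(z_t)$ and $\|z_t-f(z_t)\|\le D$ for all $t$ in a subset of $(0,\infty)$. Then*
$$N_\varepsilon\{z_t\}\le\exp\Big(\frac{M_pD}{(1-\kappa)\varepsilon}\Big),\qquad\varepsilon>0.$$
2. *Assume (S). Let $\{x_n\}$ be an orbit with $e_n=0$, $\gamma_n=0$, $r_n=r\in(0,\bar r]$ and $\alpha_n=1-\beta_n=(n+2)^{-\theta}$, where $0<\theta<1$. Assume that $\|x_0-z\|\le1$ and $\|f(z)-z\|\le1$. Then $N_\varepsilon\{x_n\}\le e^{M/\varepsilon}$ for $0<\varepsilon\le1$, where $M$ depends only on $p,\kappa,\theta$.*

*Proof* (1) For $s<t$, put $w=z_t-z_s$, $a=\langle Fz_s,\mathfrak J_p(w)\rangle$ and $b=\langle Fz_t,\mathfrak J_p(w)\rangle$. Since $-Fz_t/t\in Bz_t$, accretivity gives $a/s\ge b/t$. By (2.1), $b-a\ge\mu\|w\|^p$. Hence $a/s\ge a/t$, so $a\ge0$ and $a+b\ge\mu\|w\|^p$. Lemma 2.4 now applies.

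(2) Below, $M$ denotes constants depending only on $p,\kappa,\theta$. The map $T=J_r(I-rA)$ is nonexpansive on its domain and fixes $z$. Induction gives $\|x_n-z\|\le1/\mu$.

Put $v_n=\|x_{n+1}-x_n\|$. Since $\alpha_{n-1}-\alpha_n\le\alpha_n/(n+1)$, subtracting consecutive steps yields
$$v_n\le(1-\mu\alpha_n)v_{n-1}+\frac{M\alpha_n}{n+1}.$$
If $M_1\ge2M/\mu$ and $\mu\alpha_n\ge2/(n+2)$, the bound $v_{n-1}\le M_1/(n+1)$ implies $v_n\le M_1/(n+2)$. Enlarging $M_1$ to cover the finitely many remaining indices, we obtain this bound for all $n$.

Define
$$g_n=Fx_n+\frac{x_{n+1}-x_n}{\alpha_n},\qquad\lambda_n=\frac{\alpha_n}{1-\alpha_n}.$$
Then $Tx_n-x_n=\lambda_ng_n$ and $\|g_n\|\le M$. For $n\ge n_0$, we have
$$\|g_n-Fx_n\|\le\delta:=M_1(n_0+2)^{\theta-1}.$$

Let $n_0\le n<m$, $w=x_m-x_n$, $a=\langle g_n,\mathfrak J_p(w)\rangle$ and $b=\langle g_m,\mathfrak J_p(w)\rangle$. Accretivity of $I-T$ and (2.1) give
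$$\lambda_na\ge\lambda_mb,\qquad b-a\ge\mu\|w\|^p-2\delta\|w\|^{p-1}.$$
If $\|w\|\ge4\delta/\mu$, then $b-a\ge\frac\mu2\|w\|^p$, and $a\ge0$ because $\lambda_n>\lambda_m$. Otherwise, $|a+b|+\|w\|^p\le M\delta^{p-1}$. In either case,
$$a+b\ge\tfrac\mu2\|w\|^p-M\delta^{p-1}.$$
Thus (2.3) holds with $\lambda=\mu/2$ beyond some index $n_0\le M\varepsilon^{-p/((p-1)(1-\theta))}$. Lemma 2.4 gives $N_\varepsilon\{x_n\}\le n_0+e^{M/\varepsilon}$, and we enlarge $M$. $\square$

**Remark 3.3** In the examples of Theorem 3.1, $\|J_t0\|\le2\|z\|\le2$. Both parts of Theorem 3.2 are therefore optimal up to the constant in the exponent when $p\ne2$. For $p=2$ and $f=0$, the inequality $a\ge0$ gives instead
$$\|z_t-z_s\|^2\le\|z_t\|^2-\|z_s\|^2,$$
so that $N_\varepsilon\le D^2/\varepsilon^2$. Theorem 3.2 applies in particular to $m$-accretive operators. We do not determine whether the exponential order is attained in that smaller class.

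**Theorem 3.4** *Assume (S). Let $\{x_n\}$ be an orbit with $\{f_n\}$ bounded, $\alpha_n,\beta_n\in(0,1)$ and $\gamma_n\ge0$. Assume the following restrictions:*

1. $\alpha_n+\beta_n+\gamma_n=1$;
2. $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;
3. $\sum|\beta_n-\beta_{n-1}|<\infty$;
4. $\inf r_n>0$, $r_n\le\bar r$ *and* $\sum|r_n-r_{n-1}|<\infty$;
5. $\sum\|e_n\|<\infty$ *and* $\sum\gamma_n<\infty$.

*Then $\{x_n\}$ converges strongly in $L_p$. If the graph of $B$ is closed, the limit $x$ is a zero of $A+B$, and $\langle x-f(x),j(z'-x)\rangle\ge0$ for every zero $z'$.*

*Proof* Let $y_n$ be the resolvent value in (1.1), and put
$$b_n=(x_n-y_n+e_n)/r_n-Ax_n\in By_n.$$
If $w\in(A+B)v$, then $v=J_{r_n}(v-r_nAv+r_nw)$. Hence
$$\|y_n-v\|\le\|x_n-v\|+\|e_n\|+r_n\|w\|.\tag{3.4}$$
Taking $v=z$ and $w=0$, we get
$$\|x_{n+1}-z\|\le(1-\mu\alpha_n)\|x_n-z\|+\alpha_n\|Fz\|+\|e_n\|+\gamma_n\|f_n-z\|.$$
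So $\{x_n\}$, $\{y_n\}$ and $\{b_n+Ax_n\}$ are bounded. Below, $M$ denotes constants independent of all indices.

The point $y_{n-1}$ is the image under $J_{r_n}$ of
$$x_{n-1}-r_nAx_{n-1}+e_{n-1}+(r_n-r_{n-1})(b_{n-1}+Ax_{n-1}).$$
Therefore
$$\|y_n-y_{n-1}\|\le\|x_n-x_{n-1}\|+\|e_n\|+\|e_{n-1}\|+M|r_n-r_{n-1}|.$$
By (1), (3) and (5), $\sum|\alpha_n-\alpha_{n-1}|<\infty$. Subtracting consecutive steps of (1.1) now bounds $\|x_{n+1}-x_n\|$ by $(1-\mu\alpha_n)\|x_n-x_{n-1}\|$ plus a summable term. Lemma 2.1 gives $x_{n+1}-x_n\to0$. Since
$$x_{n+1}-y_n=\alpha_n(f(x_n)-y_n)+\gamma_n(f_n-y_n),\tag{3.5}$$
we obtain $x_n-y_n\to0$ and $w_n:=b_n+Ay_n\to0$, where $w_n\in(A+B)y_n$.

Next, fix $m$ and put $d_n=\|x_n-y_m\|^p$. By convexity,
$$d_{n+1}\le\|y_n-y_m\|^p+p\langle x_{n+1}-y_n,\mathfrak J_p(x_{n+1}-y_m)\rangle.$$
Using (3.4), (3.5) and the uniform continuity of $\mathfrak J_p$, we find
$$d_{n+1}\le d_n+p\alpha_n\big(\langle Fy_n,\mathfrak J_p(y_m-y_n)\rangle+o(1)\big)+c_n+M\|w_m\|.\tag{3.6}$$
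Here $c_n=M(\|e_n\|+\gamma_n)$, and $o(1)\to0$ as $n\to\infty$, uniformly in $m$.

Define $G(y,v)=\langle Fy+Fv,\mathfrak J_p(v-y)\rangle$. By (2.1),
$$2\langle Fy,\mathfrak J_p(v-y)\rangle\le G(y,v)-\mu\|v-y\|^p.$$
With $t_n=\mu\alpha_n/2$, it follows that
$$d_{n+1}\le(1-t_n)d_n+t_n\Big(\frac p\mu G(y_n,y_m)+\delta_n\Big)+c_n+M\|w_m\|,$$
where $0\le\delta_n\to0$ independently of $m$.

For integers $a<b$, put $\Pi=\prod_{a\le n<b}(1-t_n)$. The weights $t_i\prod_{i<n<b}(1-t_n)$, $a\le i<b$, sum to $1-\Pi$. Adding $\Pi$ to the first of them gives a probability vector $\pi$. Iterating the last inequality yields
$$\|x_b-y_m\|^p\le\frac p\mu\sum_i\pi_iG(y_i,y_m)+M\Pi+\sup_{n\ge a}\delta_n+\sum_{n\ge a}c_n+Mb\|w_m\|.\tag{3.7}$$

Suppose that $\{x_n\}$ is not Cauchy. Choose $\varepsilon>0$ such that every tail has diameter greater than $2\varepsilon$, and put $\tau=\frac14(\varepsilon/2)^p$. We choose $a_1<b_1<a_2<b_2<\cdots$ inductively, omitting conditions involving $b_0$. Take $a_k$ so large that
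$$\sup_{n\ge a_k}\delta_n+\sum_{n\ge a_k}c_n\le\tau/3,\qquad Mb_{k-1}\sup_{m\ge a_k}\|w_m\|\le\tau/3.$$
Then take $b_k$ such that $M\Pi\le\tau/3$ for $[a_k,b_k)$ and $\|x_{b_k}-x_{b_{k-1}}\|\ge\varepsilon$.

Let $Y_1,Y_2,\dots$ be independent, where $Y_k$ is drawn from the points $y_i$, $a_k\le i<b_k$, with the weights $\pi_i$. By (3.7),
$$\mathbb E\|x_{b_k}-Y_l\|^p\le\frac p\mu\,\mathbb EG(Y_k,Y_l)+\tau,\qquad k<l.$$
Of two consecutive points $x_{b_k}$, at least one is at distance at least $\varepsilon/2$ from $Y_l$. Divide by $l-k$, sum over $k<l\le N$, and apply Lemma 2.3 to each outcome. This gives
$$2\tau(S_N-N)\le MN+\tau S_N,$$
which is impossible because $S_N/N\to\infty$. Hence $x_n\to x$ for some $x$.

Assume now that $B$ is closed. Since $A$ is Lipschitz, $b_n=w_n-Ay_n$ converges. Thus $x\in D(B)$ and $-Ax\in Bx$. The derivation of (3.6) also applies with $(y_m,w_m)$ replaced by $(z',0)$. As $\sum\alpha_n=\infty$ and $d_n\ge0$, it forces $\langle Fx,\mathfrak J_p(z'-x)\rangle\ge0$. $\square$

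The last theorem of this section shows that smoothness and convexity of the norm cannot replace the structure of $L_p$.

**Theorem 3.5** *Let $K>1$. There is an equivalent norm on $\ell_2$, uniformly convex and 2-uniformly smooth with $K_2\le K$, that has the following property. For every $r>0$ and $0<\theta\le1$, there is a maximal accretive operator with a zero for which (2.5) is well defined and bounded, but has no strongly convergent subsequence.*

*Proof* Let $u_0,u_1,\dots$ be the standard basis, let $x(k)$ be the coordinates of $x$, and let $|\cdot|$ be the Euclidean norm. Define
$$Q(x)=\sum_{1\le k<l}x(k)^2x(l)^2\big(x(l)-x(k)\big).$$
This is a continuous odd homogeneous polynomial of degree five, since it comes from the bounded multilinear form $\sum_{k,l\ge1}\operatorname{sgn}(l-k)a_kb_kc_ld_le_l$. For small $\sigma\in(0,1)$, put
$$\Phi(x)=\big(|x|^6+\sigma x(0)Q(x)\big)^{1/3}.$$
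The function $\Phi$ is even, 2-homogeneous and smooth away from $0$. As $\sigma\to0$, its Hessian tends to $2I$ uniformly on $\ell_2\setminus\{0\}$. Thus, for any $\tau\in(0,1)$ and sufficiently small $\sigma$,
$$(1-\tau)|y|^2\le\Phi(x+y)-\Phi(x)-\Phi'(x)y\le(1+\tau)|y|^2.$$
It follows that $\|x\|=\Phi(x)^{1/2}$ is an equivalent uniformly convex norm with $K_2\le(1+\tau)/(1-\tau)$. Fix $\sigma$ so that $K_2\le K$. If $w(0)=0$ and $|w|=1$, differentiation gives
$$j(w)=w+\tfrac\sigma6Q(w)u_0.\tag{3.8}$$

Let $\xi(s)=u_1$ for $s\le1$, and let
$$\xi(s)=(1-\chi(s-k))u_k+\chi(s-k)u_{k+1},\qquad k\le s\le k+1,\quad k\ge1.$$
Consider a nonzero chord $v=\xi(t)-\xi(s)$ with $s<t$. Its coordinates sum to zero. At most two are negative, at most two are positive, and the negative ones precede the positive ones.

Scale $v$ so that the negative coordinates have moduli $a,b\ge0$ and the positive ones have moduli $c,d\ge0$, with $a+b=c+d=1$. The pairs of opposite signs contribute
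$$(a^3+b^3)(c^2+d^2)+(a^2+b^2)(c^3+d^3)\ge\tfrac14$$
to $Q(v)$. Each of the two pairs of equal signs contributes at least $-1/16$. Since $|v|\le\sqrt2$, we obtain $Q(v/|v|)\ge2^{-11/2}>1/50$.

Put $\delta=\sigma/600$, $\Gamma=u_0+\delta\xi$ and $z=2u_0$. By (3.8),
$$\langle\Gamma(s),j(v)\rangle\ge\sigma/300-\delta=\delta.$$
Also $\Gamma=(z-\Gamma)+2\delta\xi$, so $\langle\Gamma,j(z-\Gamma)\rangle\ge1-3\delta\ge\delta$. Hence Lemma 2.5(2) applies. The resulting sequence converges weakly to $u_0$, while $\liminf\|x_n-u_0\|\ge\delta/\sqrt2$. $\square$

## 4 Applications

We first consider nonexpansive maps on nonconvex sets, for which the iterates exist automatically. Recall that $C$ is *star-shaped about $u$* if it contains the segment $[u,x]$ for every $x\in C$.

**Theorem 4.1** *Let $C\subset L_p$, $1<p<\infty$, be closed, bounded and star-shaped about $u\in C$. Let $T:C\to C$ be nonexpansive. Then the solutions of $x_s=su+(1-s)Tx_s$, $0<s<1$, satisfy*
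$$N_\varepsilon\{x_s\}\le\exp(M_p\operatorname{diam}C/\varepsilon)$$
*and converge strongly to a fixed point of $T$ as $s\to0$. If $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_n-\alpha_{n-1}|<\infty$, then every sequence*
$$x_0\in C,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$$
*also converges strongly to a fixed point.*

*Proof* The contraction principle gives $x_s$, and $x_s=(I+t(I-T))^{-1}u$ with $t=(1-s)/s$. Theorem 3.2(1) gives the bound, since $N_\varepsilon$ is unchanged by reversing the order of the indices. The path is therefore Cauchy as $s\to0$, and its limit is fixed by $T$.

The proof of Theorem 3.4 uses inverse strong accretivity and the bound $r_n\le\bar r$ only to ensure that $A$ is Lipschitz, $I-r_nA$ is nonexpansive and $\{r_n\}$ is bounded. It thus applies with $A=I-T$, $B=C\times\{0\}$ and $r_n=1$. $\square$

Finally, our bounds give rates of metastability that only iterate the counterfunction. This may be compared with the rates of [12, 13], which hold in a wider class of spaces but involve higher-order recursion.

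**Theorem 4.2** *Assume the hypotheses of Theorem 3.2(2), and let $0<\varepsilon\le1$. Let $g:\mathbb N\to\mathbb N$ satisfy $g(n)\ge n$. Then there is an integer $i\le e^{M/\varepsilon}$ such that, for $n=g^{(i)}(0)$,*
$$\|x_k-x_l\|<2\varepsilon\qquad\text{for all }k,l\in[n,g(n)].$$

*Proof* Suppose that the conclusion fails for $i=0,\dots,\lfloor e^{M/\varepsilon}\rfloor$. Starting from $x_0$, we can choose in each successive interval an iterate at distance at least $\varepsilon$ from the one chosen before. This produces more than $e^{M/\varepsilon}$ fluctuations, contrary to Theorem 3.2(2). $\square$
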